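# Dual Methods for Linearly Constrained Strongly Convex Optimization with Lipschitz Hessian: A Nearly Optimal $1/k^6$ Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to a logarithmic factor, how many exact Lagrangian minimizations a deterministic method needs in high dimension to solve a linearly constrained problem whose objective is strongly convex with Lipschitz Hessian. For this class, Fazlyab, Koppel, Ribeiro, and Preciado obtained a dual gap of $\mathcal O(1/k^3)$ with an accelerated dual Newton method. We show that the information their method computes, namely Lagrangian minimizers and the primal Hessians at those points, suffices for $\mathcal O(1/k^6)$ when the problem constants and the budget $k$ are known. We also construct instances, in dimension proportional to $k$, on which no deterministic dual method improves this bound by more than a factor of order $\log^{3/2}k$. Both results are governed by one dimensionless parameter $\kappa$, proportional to the initial distance to an optimal multiplier. Until about $\kappa^{1/4}/\log^{3/8}\kappa$ minimizations, derivatives of any order cannot improve the worst-case order of accelerated gradient ascent. After $\mathcal O(1+\kappa^{1/4})$ minimizations, our method converges quadratically.**

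## I. Introduction

Dual decomposition is a standard tool in resource allocation, network optimization, and predictive control. It addresses problems of the form

$$p^\star=\min_{x\in\mathbb R^n} f(x)\ \text{ s.t. }\ Ax=b \tag{1}$$

by alternating between a minimization of the Lagrangian and an update of the multipliers. When the minimizations dominate the cost, their number is the natural measure of efficiency.

Suppose that $f$ is $m_f$-strongly convex and that its Hessian is $C_f$-Lipschitz. Let $R$ be $\|A\|$ times the initial distance to an optimal multiplier. Nesterov's method [2], applied to the dual, leaves a gap of $\mathcal O(R^2/(m_fk^2))$ after $k$ minimizations. Fazlyab, Koppel, Ribeiro, and Preciado [1] showed that the dual Hessian is also Lipschitz. Building on [3], [4], they derived an accelerated dual Newton method with gap $\mathcal O(C_fR^3/(m_f^3k^3))$. The optimal second-order schemes [5]–[7] raise the exponent to $7/2$, which is best possible for general convex functions with Lipschitz Hessian [8]. See [9] for their use on dual problems.

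These bounds can be compared through the number of minimizations needed to reach a gap of order $m_f^3/C_f^2$, below which Newton's method converges quadratically. With $\kappa=C_fR/m_f^2$, this number is $\mathcal O(\kappa)$ for [1] and $\mathcal O(\kappa^{6/7})$ for the optimal second-order schemes. For three times differentiable $f$, the dual is also quasi-self-concordant and self-concordant. Up to logarithms, the first property gives $\kappa^{2/3}$ by [10], [11]. The second gives $\kappa^{1/2}$ if the path-following scheme of [12] is warm-started by Nesterov's method. This is the best bound we can assemble from the literature.

Each of these arguments keeps only some regularity properties of the dual function. This raises the following question: *how fast can a dual method be under the primal assumptions of [1] themselves?* We show that the answer is $\kappa^{1/4}$, up to a logarithmic factor.

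In Section III, we give a method that enters the quadratic regime after $\mathcal O(1+\kappa^{1/4})$ minimizations, and we deduce the rate $\mathcal O(C_fR^3/(m_f^3k^6))$. The method requires $m_f$, $C_f$, and $R$. Like the dual Newton method of [1], it evaluates the primal Hessian at Lagrangian minimizers. However, it averages and regularizes these matrices *before* mapping them to the dual space, and uses the result as a preconditioner. Its inner loop is a known form of Nesterov's method [13], [14]. Reusing a Hessian over many steps is also familiar [15], as is smoothness up to an additive error [16]. The new ingredient is the pair of estimates for this preconditioner in Lemma 2.

In Section IV, we prove that every deterministic dual method has worst-case gap $\Omega(R^2/(m_fk^2))$ as long as $k^4\log^{3/2}(k+1)$ is below a constant multiple of $\kappa$. The dimension is proportional to $k$. We use the resisting-oracle technique of [17], which was developed for second-order oracles in [8] and for proximal oracles in [18]. The difficulty here is to hide a chain of variables from an *exact minimization* while keeping the Lipschitz constant of the *primal* Hessian small. We do so with a chain that contains internal slack variables.

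## II. Dual Methods and Their Complexity

### A. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_P^2=z^\top Pz$, and $t_+=\max\{t,0\}$. The pseudoinverse of $M$ is $M^\dagger$. The symbols $\mathcal O$, $\Omega$, and $\lesssim$ hide absolute constants. The Bregman divergence of $f$ is $D_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$.

**Assumption 1** *The system $Ax=b$ is feasible. The function $f$ is twice continuously differentiable and, for some $m_f,C_f>0$ and all $x,y$,*

$$\nabla^2f(x)\succeq m_fI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le C_f\|x-y\|.$$

The analysis in [1] also assumes that $\nabla f$ is Lipschitz. Our upper bound does not need this, and our hard instances satisfy it.

Let $\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b)$. Denote its minimizer in $x$ by $\overline x(\lambda)$ and its minimum value by $d(\lambda)$. Fix an optimal pair $(x^\star,\lambda^\star)$, and define the dual gap $g(\lambda)=p^\star-d(\lambda)$. This function is convex, with $\nabla g(\lambda)=b-A\overline x(\lambda)$. Since $\nabla f(\overline x(\nu))=-A^\top\nu$, we have $\mathcal L(x,\nu)-d(\nu)=D_f(x,\overline x(\nu))$. Hence,

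$$g(\nu)=D_f(x^\star,\overline x(\nu)),\qquad D_g(\nu,\lambda)=\mathcal L(\overline x(\lambda),\nu)-d(\nu)=D_f(\overline x(\lambda),\overline x(\nu)). \tag{2}$$

We use (2) together with $D_f(x,y)\ge\frac{m_f}2\|x-y\|^2$ throughout. In particular, a bound on $g(\lambda)$ controls both $\|\overline x(\lambda)-x^\star\|$ and the constraint violation.

### B. Problem Statement

The class $\mathcal P(m_f,C_f,R)$ consists of the problems (1), in any dimension, that satisfy Assumption 1 and come with an initial multiplier $\lambda_{\rm in}$ such that

$$\|A^\top(\lambda_{\rm in}-\lambda^\star)\|\le R.$$

A *dual method* knows $A$, $b$, $\lambda_{\rm in}$, $m_f$, $C_f$, and $R$, and accesses $f$ only through *calls*. In a call, it chooses $\lambda$ and receives $x=\overline x(\lambda)$, $f(x)$, and $\nabla^2f(x)$. Computation between calls is unrestricted. The dual Newton method of [1] makes two calls per iteration.

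The relevant parameters are

$$\kappa=\frac{C_fR}{m_f^2},\qquad \epsilon_f=\frac{m_f^3}{C_f^2}. \tag{3}$$

Replacing $f(x)$ by $\epsilon_f^{-1}f(m_fx/C_f)$, $b$ by $C_fb/m_f$, and $\lambda$ by $C_f\lambda/m_f^2$ gives an equivalent problem with $m_f=C_f=1$ and $R=\kappa$. All gaps are divided by $\epsilon_f$. We call such a problem *normalized*.

## III. Dual Acceleration with Averaged Primal Hessians

The algorithms and lemmas of this section are stated for normalized problems.

### A. Preconditioned Accelerated Dual Ascent

A *bundle* $S$ is a finite nonempty list of multipliers at which calls have been made. We associate with it a mean multiplier, a mean primal Hessian, and an energy:

$$\lambda_S=\frac1{|S|}\sum_{\lambda\in S}\lambda,\qquad H_S=\frac1{|S|}\sum_{\lambda\in S}\nabla^2f(\overline x(\lambda)),\qquad \mathcal E(S)=\frac1{|S|}\sum_{\lambda\in S}\big(g(\lambda)+D_g(\lambda^\star,\lambda)\big).$$

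Algorithm 1 produces a bundle using $N+1$ calls. Its weights are $w_i=i+1$ and $W_i=(i+1)(i+2)/2$. They satisfy $W_i=W_{i-1}+w_i$ and $w_i^2\le4W_{i-1}$ for $i\ge1$.

---

**Algorithm 1** Preconditioned Accelerated Dual Ascent

**Require:** Starting point $\lambda_0$, matrix $P\succ0$, step size $\eta$, even integer $N\ge2$.

**initialize** $M=AP^{-1}A^\top$, $\hat\mu_0=\lambda_0$, $x_0=\overline x(\lambda_0)$.

**for** $i=1,\dots,N$ **do**

$$\begin{aligned}
\mu_i&=\hat\mu_{i-1}+\eta w_iM^\dagger(Ax_{i-1}-b),\\
\lambda_i&=(W_{i-1}\lambda_{i-1}+w_i\mu_i)/W_i,\qquad x_i=\overline x(\lambda_i),\\
\hat\mu_i&=\hat\mu_{i-1}+\eta w_iM^\dagger(Ax_i-b).
\end{aligned}$$

**end for**

**return** $S^+=(\lambda_{N/2+1},\dots,\lambda_N)$.

---

**Lemma 1** *For $\eta>0$, every multiplier $\nu$, and $1\le j\le N$,*

$$W_j\big(g(\lambda_j)-g(\nu)\big)+\sum_{i=1}^jw_iD_g(\nu,\lambda_i)\le g(\lambda_0)-g(\nu)+\frac{\|\nu-\lambda_0\|_M^2}{2\eta}+e_j, \tag{4}$$

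*where*

$$e_j=\sum_{i=1}^j\Big(\frac\eta2w_i^2\|x_i-x_{i-1}\|_P^2-W_{i-1}D_g(\lambda_{i-1},\lambda_i)\Big).$$

*If, for $\nu=\lambda^\star$, the right-hand side of (4) is at most $B$ for every $j$, then $\mathcal E(S^+)\le12B/N^2$.*

*Proof:* See Appendix VI-A. ■

For example, take $\lambda_0=\lambda_{\rm in}$, $P=I$, and $\eta=1/4$. Then $e_j\le0$ by (2). Strong convexity also gives

$$g(\lambda_{\rm in})\le\tfrac12\|\nabla f(x^\star)-\nabla f(x_0)\|^2\le\kappa^2/2.$$

Thus $B=5\kappa^2/2$ is admissible, and

$$\mathcal E(S^+)\le30\kappa^2/N^2. \tag{5}$$

### B. Selection of the Preconditioner

Consider a bundle of energy $\Delta$. Its primal points may lie at distance $\Delta^{1/2}$ from $x^\star$, so Lipschitz continuity alone suggests regularizing their Hessians by $\Delta^{1/2}I$. The next lemma uses convexity to justify the smaller regularization $\Delta^{1/3}I$, at the price of an additive error.

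**Lemma 2 (Averaged Hessian)** *Suppose that $\mathcal E(S)\le\Delta=\tau^3$ with $\tau\ge1/4$. Let $P=H_S+\tau I$ and $M=AP^{-1}A^\top$. Then*

$$g(\lambda_S)\le\Delta,\qquad\|\lambda_S-\lambda^\star\|_M^2\le\tfrac94\Delta. \tag{6}$$

*Moreover, whenever $g(\lambda)\le2\Delta$ and $g(\nu)\le2\Delta$,*

$$\|\overline x(\lambda)-\overline x(\nu)\|_P^2\le5\tau D_g(\nu,\lambda)+8\sqrt\tau\,\big(D_g(\lambda_S,\lambda)+D_g(\lambda_S,\nu)+2\Delta\big). \tag{7}$$

*Proof:* See Appendix VI-B. ■

The first term in (7) corresponds to a condition number of order $\tau$, which calls for about $\sqrt\tau$ accelerated steps. The second term is just small enough to be tolerated over that many steps.

**Lemma 3 (Halving the Energy)** *In the setting of Lemma 2, let $K=3000$. Run Algorithm 1 with*

$$\lambda_0=\lambda_S,\qquad P=H_S+\tau I,\qquad\eta=\frac1{K^3\tau},\qquad N=2\lceil K^2\sqrt\tau\rceil. \tag{8}$$

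*Then $\mathcal E(S^+)\le\Delta/2$.*

*Proof:* See Appendix VI-C. ■

### C. Convergence Rate

Once the gap is small, we switch to Newton steps. With $x=\overline x(\lambda)$ and $H=\nabla^2f(x)$, such a step is

$$\lambda^+=\lambda+(AH^{-1}A^\top)^\dagger(Ax-b),\qquad\hat x=x-H^{-1}A^\top(\lambda^+-\lambda). \tag{9}$$

We need the following form of the classical local convergence result.

**Lemma 4** *If $g(\lambda)\le1/32$, then $g(\lambda^+)\le2g(\lambda)^2$, $A\hat x=b$, and $f(\hat x)-p^\star\le g(\lambda)^2$.*

*Proof:* See Appendix VI-D. ■

---

**Algorithm 2** Averaged-Hessian Dual Method

**Require:** A normalized problem, $\lambda_{\rm in}$, and $\kappa$.

1. If $\kappa\le1/4$, set $\lambda=\lambda_{\rm in}$ and go to Step 4.
2. Run Algorithm 1 from $\lambda_{\rm in}$ with $P=I$, $\eta=1/4$, and $N=2\lceil\kappa^{1/4}\rceil$. Call its output $S$, and set $\Delta=8\kappa^{3/2}$.
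3. While $\Delta>1/32$, run Algorithm 1 with $\tau=\Delta^{1/3}$ and the parameters (8), then replace $(S,\Delta)$ by $(S^+,\Delta/2)$. On exit, set $\lambda=\lambda_S$.
4. Repeat the Newton step (9).

---

**Theorem 1 (Upper Bound)** *On $\mathcal P(m_f,C_f,R)$, Algorithm 2, applied after normalization, reaches Step 4 within $\mathcal O(1+\kappa^{1/4})$ calls. After $j\ge1$ further calls, it has a feasible point $\hat x$ and a multiplier $\lambda$ with*

$$f(\hat x)-d(\lambda)\le16^{-2^j}\epsilon_f. \tag{10}$$

*Moreover, for every prescribed budget $k\ge1$, there is a deterministic dual method with at most $k$ calls whose output satisfies*

$$p^\star-d(\lambda)\lesssim\min\Big\{\frac{R^2}{m_fk^2},\ \frac{C_fR^3}{m_f^3k^6}\Big\}. \tag{11}$$

*Proof:* Normalize the problem. By (5) and Lemma 3, the inequality $\mathcal E(S)\le\Delta$ holds throughout Step 3. Each pass costs $\mathcal O(\Delta^{1/6})$ calls. These costs decrease geometrically from $\mathcal O(\kappa^{1/4})$, which proves the first claim. Step 4 always starts with $g(\lambda)\le1/32$, so (10) follows from Lemma 4.

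The first bound in (11) follows from (5) with $N=2\lfloor(k-1)/2\rfloor$, taking the mean of the bundle as output. For $k\le2$, we output $\lambda_{\rm in}$.

For the second bound, suppose first that $\kappa\le1/4$. Then $k$ Newton steps give $2g(\lambda)\le\kappa^{2^{k+1}}\lesssim\kappa^3/k^6$. Now suppose that $\kappa>1/4$, and let $k_0=\mathcal O(\kappa^{1/4})$ be the number of calls before Step 4. If $k\le2k_0$, then $\kappa^2/k^2\lesssim\kappa^3/k^6$, so the first bound suffices. Otherwise, (10) gives $g(\lambda)\le16^{-2^{k/2}}\lesssim\kappa^3/k^6$. The method selects whichever procedure has the better guarantee. ■

**Remark 1 (Linear Algebra)** The matrix $M$ is fixed during each run of Algorithm 1. Hence, only $\mathcal O(\log(2+\kappa))$ matrix factorizations are needed for the multiplier updates before Step 4. In general, $M$ cannot be recovered from the dual Hessians $-A[\nabla^2f]^{-1}A^\top$ alone.

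## IV. Lower Complexity Bounds

### A. A Chain with Slack Variables

Define

$$\Gamma(T,z)=\sqrt{e^{2z}+T_+^4}+e^z-2z-2.$$

The square root is the Euclidean norm of two nonnegative convex functions, so $\Gamma$ is convex. It is also three times continuously differentiable, and

$$\Gamma(T,z)\ge2(e^z-z-1)\ge0,\qquad\Gamma(T,z)\ge T_+^2-2,\qquad\Gamma(T,0)\le T_+^2. \tag{12}$$

For $\xi\in\mathbb R^j$, let

$$\Psi_j(\xi)=\min_{z\in\mathbb R^j}\sum_{i=1}^j\Gamma(T_i,z_i),\qquad T_1=\xi_1,\quad T_{i+1}=T_i-z_i-1+\xi_{i+1}. \tag{13}$$

Link $i$ becomes active when its level $T_i$ is positive. Without the slack variables $z_i$, all $j$ links could be turning on at once, and their third derivatives would add up. The slack variables absorb a perturbation as it travels along the chain. This reduces the factor $j$ to $\sqrt{\log(2j)}$.

**Lemma 5 (Smoothness of the Chain)** *The function $\Psi_j$ is convex and three times continuously differentiable. For all $\xi,h\in\mathbb R^j$,*

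$$\nabla^2\Psi_j(\xi)[h,h]\le3j\|h\|_1^2,\qquad|\nabla^3\Psi_j(\xi)[h,h,h]|\lesssim\sqrt{\log(2j)}\,\|h\|_1^3.$$

*Proof:* See Appendix VI-E. ■

### B. The Hard Instances

Fix an even integer $q\ge14$, and let $\ell=c_0q\log q$, where $c_0$ is a sufficiently large absolute constant. Write $x=(x_\circ,\tilde x)\in\mathbb R\times\mathbb R^{2q}$, and impose the constraint $\tilde x=0$. That is, $A=[\,0\ \ I\,]$ and $b=0$.

For orthonormal vectors $v_1,\dots,v_q\in\mathbb R^{2q}$, set

$$\xi_1(x)=\sqrt q\,x_\circ+v_1^\top\tilde x,\qquad\xi_i(x)=(v_i+2v_{i-1})^\top\tilde x\quad(2\le i\le q).$$

For $1\le j\le q$, define

$$f_j(x)=\tfrac12\|x\|^2-2q^{3/2}\ell\,x_\circ+\Psi_j(\xi_1(x),\dots,\xi_j(x)). \tag{14}$$

This function is $1$-strongly convex and depends only on $v_1,\dots,v_j$. Since $\|\xi(x)\|_1\le4\sqrt q\|x\|$, Lemma 5 gives $\nabla^2f_j\preceq(1+48q^2)I$. By the same lemma and polarization, $\nabla^2f_j$ is Lipschitz with a constant

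$$C_0\lesssim q^{3/2}\sqrt{\log q}. \tag{15}$$

The next lemma shows that a Lagrangian minimization exposes at most one new link, however large the multiplier is.

**Lemma 6 (One Link per Call)** *Let $\lambda$ be orthogonal to $v_j,\dots,v_q$, and let $0\le\rho\le1$. If $x$ minimizes $f_j(x)+\lambda^\top\tilde x+\frac\rho2\|\tilde x\|^2$, then $f_j,f_{j+1},\dots,f_q$ coincide on a neighborhood of $x$.*

*Proof:* See Appendix VI-F. ■

The second half of the chain nevertheless has a large effect on the solution. Let $p_j^\star$ be the constrained minimum of $f_j$.

**Lemma 7 (Separation)** *The optimal multipliers for $f_{q/2}$ and $f_q$ have norm at most $R_0=6q^{3/2}\ell$. Moreover, $p_q^\star-p_{q/2}^\star\ge q\ell^2/16$. Every feasible $x$ satisfies $f_j(x)-p_j^\star\ge q\ell^2/16$ for at least one $j\in\{q/2,q\}$.*

*Proof:* See Appendix VI-G. ■

**Theorem 2 (Lower Bound)** *There are absolute constants $c_1,c_2>0$ with the following property. Let $k\ge1$ and $m_f,C_f,R>0$ satisfy*

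$$\kappa\ge c_1k^4\log^{3/2}(k+1). \tag{16}$$

*For every deterministic dual method with $k$ calls, there is a problem in $\mathcal P(m_f,C_f,R)$ on which its output multiplier satisfies*

$$p^\star-d(\lambda)\ge c_2\frac{R^2}{m_fk^2}. \tag{17}$$

*If the method instead outputs a feasible point $\hat x$, the same statement holds for $f(\hat x)-p^\star$. The problem has dimension $\mathcal O(k)$, constraint matrix $A=[\,0\ \ I\,]$, and an $\mathcal O(m_fk^2)$-Lipschitz gradient.*

*These conclusions persist if each call reveals all local information about $f$ at the returned point (its germ), and if each call may add a penalty $\frac\rho2\|Ax-b\|^2$ with any $\rho\in[0,m_f]$.*

*Proof:* Let $q=2k+12$ and $\lambda_{\rm in}=0$. We first work at the scale of (14).

When the method makes its $j$th call at $\lambda_j$, choose a unit vector $v_j$ orthogonal to $\lambda_1,\dots,\lambda_j$ and to $v_1,\dots,v_{j-1}$. Answer the call according to $f_j$. Let $\lambda_{k+1}$ be the output multiplier, or zero if there is none. Complete the orthonormal family with $v_{k+1},\dots,v_q$ orthogonal to $\lambda_1,\dots,\lambda_{k+1}$. This is possible because $2q\ge q+k+1$.

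By Lemma 6 and convexity, all answers are correct for both $f_{q/2}$ and $f_q$. The same lemma shows that their dual functions agree at $\lambda_{k+1}$. This common value is at most $p_{q/2}^\star$. By Lemma 7, the dual gap for $f_q$ is therefore at least

$$\frac{q\ell^2}{16}=\frac{R_0^2}{576q^2}.$$

A feasible output has at least this error for one of the two functions, again by Lemma 7.

Finally, carry out this construction with $m_fr^2f_j(x/r)$ in place of $f_j$, where $r=R/(m_fR_0)$. Multipliers scale by $m_fr$, penalties by $m_f$, and gaps by $m_fr^2$. The optimal multipliers now have norm at most $R$, and the error is at least $R^2/(576m_fq^2)$. The Hessian has Lipschitz constant $m_f^2C_0R_0/R$, which is at most $C_f$ when $\kappa\ge C_0R_0$. By (15), $C_0R_0\lesssim q^4\log^{3/2}q$, so (16) suffices. ■

With equality in (16), the right-hand side of (17) has order

$$\frac{C_fR^3}{m_f^3\,k^6\log^{3/2}(k+1)}.$$

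Hence, the exponent $6$ in (11) cannot be increased.

### C. Dependence on the Accuracy

Let $\mathcal N(\epsilon)$ be the least number of calls with which a deterministic dual method can guarantee $p^\star-d(\lambda)\le\epsilon$ on $\mathcal P(m_f,C_f,R)$.

**Corollary 1** *If $\kappa$ exceeds an absolute constant and $0<\epsilon\le\epsilon_f/16$, then*

$$\frac{\kappa^{1/4}}{\log^{3/8}\kappa}+\log\log\frac{\epsilon_f}\epsilon\ \lesssim\ \mathcal N(\epsilon)\ \lesssim\ \kappa^{1/4}+\log\log\frac{\epsilon_f}\epsilon.$$

*Proof:* See Appendix VI-H. ■

## V. Conclusion

For strongly convex objectives with Lipschitz Hessian, the $1/k^3$ dual rate of [1] can be improved to $1/k^6$, given the problem constants and the budget. In high dimension, no deterministic dual method has a larger exponent. The worst-case error follows the first-order rate for nearly $\kappa^{1/4}$ calls and can be made to decay doubly exponentially after $\mathcal O(1+\kappa^{1/4})$ calls.

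A factor $\log^{3/8}\kappa$ remains between our bounds on the number of calls. The lower bound does not address randomized methods. It does apply to methods that see only $d$ and its derivatives, but our upper bound uses the primal Hessian. Finally, we have not optimized the constants in Algorithm 2, and we make no claim about its practical speed.

## VI. Appendix

### A. Proof of Lemma 1

Let $r_i=Ax_i-b=-\nabla g(\lambda_i)$. This vector lies in the range of $A$, which is the range of $M$. Hence, $\eta w_ir_i=M(\hat\mu_i-\hat\mu_{i-1})$, and expanding squares gives

$$2\eta w_ir_i^\top(\nu-\mu_i)=\|\nu-\hat\mu_{i-1}\|_M^2-\|\nu-\hat\mu_i\|_M^2+\|\mu_i-\hat\mu_i\|_M^2-\|\mu_i-\hat\mu_{i-1}\|_M^2.$$

The matrix $P^{-1/2}A^\top M^\dagger AP^{-1/2}$ is an orthogonal projector, so $\|\mu_i-\hat\mu_i\|_M\le\eta w_i\|x_i-x_{i-1}\|_P$. Summing over $i$ yields

$$\sum_{i=1}^jw_ir_i^\top(\nu-\mu_i)\le\frac{\|\nu-\lambda_0\|_M^2}{2\eta}+\frac\eta2\sum_{i=1}^jw_i^2\|x_i-x_{i-1}\|_P^2.$$

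Since $w_i(\mu_i-\lambda_i)=W_{i-1}(\lambda_i-\lambda_{i-1})$, the $i$th term on the left equals

$$W_{i-1}\big(g(\lambda_i)-g(\lambda_{i-1})+D_g(\lambda_{i-1},\lambda_i)\big)+w_i\big(g(\lambda_i)-g(\nu)+D_g(\nu,\lambda_i)\big).$$

Telescoping, with $W_0=1$, proves (4).

For $i>N/2$, we have $W_i\ge N^2/8$ and $w_i\ge N/2$. Thus (4) with $\nu=\lambda^\star$ gives $g(\lambda_i)\le8B/N^2$ on $S^+$. It also bounds the mean of $D_g(\lambda^\star,\lambda_i)$ over $S^+$ by $4B/N^2$. ■

### B. Proof of Lemma 2

The first inequality in (6) follows from convexity of $g$. For the second, let $\mu\in S$, $x=\overline x(\mu)$, and $H=\nabla^2f(x)$. For every $z$, Taylor's theorem gives

$$0\le D_f(x+z,x^\star)\le D_f(x,x^\star)-(\mu-\lambda^\star)^\top Az+\tfrac12z^\top Hz+\tfrac16\|z\|^3.$$

Averaging over $S$ and using (2), we obtain

$$(\lambda_S-\lambda^\star)^\top Az\le\Delta+\tfrac12z^\top H_Sz+\tfrac16\|z\|^3.$$

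If $\|z\|_P^2=\Delta$, then $\|z\|\le\tau$, so the right-hand side is at most $\Delta+\frac12\|z\|_P^2=\frac32\Delta$. Maximizing the left-hand side over such $z$ proves (6).

To prove (7), set $x'=\overline x(\lambda)$, $x''=\overline x(\nu)$, $z=x'-x''$, and $t=1/(2\sqrt\tau)\le1$. Keep $x$ and $H$ as above. The function $\varphi=D_f(\cdot,x)$ is convex, nonnegative, and zero at $x$.

Consider the segment from $x+t(x'-x)$ to $x+t(x''-x)$. The sum of the values of $\varphi$ at its endpoints, minus twice the value at its midpoint, is at most $t\varphi(x')+t\varphi(x'')$. The segment lies within distance $t\delta$ of $x$, where $\delta=\max\{\|x'-x\|,\|x''-x\|\}$. Hence, the same second difference is at least $\frac{t^2}4(z^\top Hz-t\delta\|z\|^2)$. It follows that

$$z^\top Hz\le t\delta\|z\|^2+\frac4t\big(D_f(x',x)+D_f(x'',x)\big). \tag{18}$$

We now average (18) over $S$. By (2), the mean of $\|x-x^\star\|^2$ is at most $\Delta$, while $x'$ and $x''$ lie within $2\sqrt\Delta$ of $x^\star$. Thus the mean of $t\delta$ is at most $3t\sqrt\Delta=\frac32\tau$.

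Furthermore, $D_f(x',x)=\mathcal L(x',\mu)-d(\mu)$, and $\mathcal L$ is affine in $\mu$. The mean of this quantity is therefore at most

$$\mathcal L(x',\lambda_S)-p^\star+\Delta\le D_g(\lambda_S,\lambda)+\Delta.$$

The same argument applies to $x''$. Adding $\tau\|z\|^2$ and using $\|z\|^2\le2D_g(\nu,\lambda)$ gives (7). ■

### C. Proof of Lemma 3

We run Algorithm 1 with a variable step size $\eta'\in[0,\eta]$ and the other parameters as in (8). Put $\phi_i=D_g(\lambda_0,\lambda_i)$ and $\Phi_j=\sum_{i=1}^jw_i\phi_i$.

Suppose first that $\eta'>0$ and that $g(\lambda_i)\le2\Delta$ for all $i\le N$. Apply (7) to consecutive iterates. Its first term is absorbed by the negative term in $e_j$, because $\frac52\eta'\tau w_i^2\le W_{i-1}$. We also have $w_i\le N+1\le3K^2\sqrt\tau$, $w_i\le2w_{i-1}$, and $\phi_0=0$. Therefore,

$$e_j\le4\eta'\sqrt\tau\sum_{i=1}^jw_i^2(\phi_i+\phi_{i-1}+2\Delta)\le\frac{36}K\Phi_j+\frac{24}KW_j\Delta.$$

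Taking $\nu=\lambda_0$ in (4), and using $g(\lambda_0)\le\Delta$, gives $W_jg(\lambda_j)+\frac12\Phi_j\le\frac43W_j\Delta$. Consequently,

$$g(\lambda_j)\le\tfrac43\Delta,\qquad e_j\le\frac{120}KW_j\Delta. \tag{19}$$

We next remove the supposition. The quantity $\max_{0\le i\le N}g(\lambda_i)$ is continuous in $\eta'$ and is at most $\Delta$ at $\eta'=0$. By (19), it never takes a value in $(\frac43\Delta,2\Delta]$. It thus stays at most $\frac43\Delta$, and (19) holds for $\eta'=\eta$.

Finally, $W_N\le N^2$, $1/\eta\le N^2/(4K)$, and $1\le N^2/(2K)$. By (6) and (19), the right-hand side of (4) at $\nu=\lambda^\star$ is at most

$$\Delta+\frac{9\Delta}{8\eta}+\frac{120}KN^2\Delta\le\frac{121}KN^2\Delta.$$

Lemma 1 gives $\mathcal E(S^+)\le1452\Delta/K\le\Delta/2$. ■

### D. Proof of Lemma 4

Feasibility of $\hat x$ is immediate from (9). Write $g=g(\lambda)$, so that $\|x-x^\star\|^2\le2g\le1/16$. The Taylor remainder

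$$\nabla f(x^\star)-\nabla f(x)-H(x^\star-x)=A^\top(\lambda^+-\lambda^\star)+H(\hat x-x^\star)$$

has norm at most $g$. The two terms on the right are orthogonal in the $H^{-1}$ inner product, since $A(\hat x-x^\star)=0$. As $H\succeq I$, we obtain

$$\|A^\top(\lambda^+-\lambda^\star)\|_{H^{-1}}\le g,\qquad\|\hat x-x^\star\|_H\le g.$$

On the ball of radius $1/4$ around $x^\star$, we have $\frac12H\preceq\nabla^2f\preceq\frac32H$. Hence, $f(\hat x)-p^\star=D_f(\hat x,x^\star)\le g^2$.

Let $h=A^\top(\lambda^\star-\lambda^+)=\nabla f(\overline x(\lambda^+))-\nabla f(x^\star)$. Let $v$ be the vector $\overline x(\lambda^+)-x^\star$, shortened to length $1/4$ if it is longer. Monotonicity of $\nabla f$ gives

$$\tfrac12\|v\|_H^2\le h^\top v\le g\|v\|_H.$$

Thus $\|v\|\le\|v\|_H\le2g<1/4$, so no shortening occurred. By (2), $g(\lambda^+)\le h^\top v\le2g^2$. ■

### E. Proof of Lemma 5

*Optimality conditions.* Let $F(\xi,z)$ be the sum in (13). It is jointly convex and coercive in $z$, and its Hessian in $z$ dominates $\operatorname{diag}(e^{z_i})$. By the implicit function theorem, the unique minimizer $z(\xi)$ is of class $C^2$. Since $\nabla\Psi_j(\xi)=\nabla_\xi F(\xi,z(\xi))$, the convex function $\Psi_j$ is of class $C^3$.

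At the minimizer, set

$$s_i=e^{z_i},\qquad G_i=\sqrt{s_i^2+(T_i)_+^4},\qquad y_i=\frac{\partial\Psi_j}{\partial\xi_i}=\sum_{l=i}^j\frac{2(T_l)_+^3}{G_l},\qquad y_{j+1}=0.$$

Stationarity in $z_i$ reads $\Gamma_z(T_i,z_i)=y_{i+1}$, that is, $s_i+s_i^2/G_i=2+y_{i+1}$. The sequence $y_i$ is nonnegative and nonincreasing, so

$$1+\tfrac12y_{i+1}\le s_i\le2+y_{i+1},\qquad z_i\ge0,\qquad s_l\le2s_i\quad(l\ge i). \tag{20}$$

*Linearization.* Put $\omega_i=(T_i)_+^2/G_i$ and $\sigma_i=s_i/G_i$, so that $\omega_i^2+\sigma_i^2=1$. The derivatives $\Gamma_{TT}$, $\Gamma_{Tz}$, and $\Gamma_{zz}$ at $(T_i,z_i)$ are, respectively,

$$\alpha_i=6\omega_i-4\omega_i^3,\qquad\beta_i=-2(\omega_i\sigma_i)^{3/2}\sqrt{s_i},\qquad\gamma_i=s_i(1+2\sigma_i-\sigma_i^3).$$

Define $a_i=\alpha_i-\beta_i^2/\gamma_i$ and $\theta_i=1+\beta_i/\gamma_i$. From $\omega_i\sigma_i\le1/2$, we get

$$s_i\le\gamma_i\le3s_i,\qquad\omega_i\le a_i\le\alpha_i\le3,\qquad0\le(1-\theta_i)\sqrt{s_i}\le\min\{\tfrac34,2a_i\}. \tag{21}$$

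In particular, $0<\theta_i\le1$.

Let $u_i$, $\zeta_i$, and $p_i$ be the derivatives of $T_i$, $z_i$, and $y_i$ in the direction $h$. Differentiating the optimality conditions gives $\beta_iu_i+\gamma_i\zeta_i=p_{i+1}$ and $p_i-p_{i+1}=\alpha_iu_i+\beta_i\zeta_i$. Therefore,

$$\zeta_i=(1-\theta_i)u_i+\frac{p_{i+1}}{\gamma_i},\qquad u_{i+1}=u_i-\zeta_i+h_{i+1},\qquad p_i=\theta_ip_{i+1}+a_iu_i. \tag{22}$$

Here $u_1=h_1$, $p_{j+1}=0$, and we set $h_{j+1}=0$. We claim that

$$\sum_i|\zeta_i|+\max_i|u_i|+\max_i\sqrt{s_i}\,|\zeta_i|\lesssim\|h\|_1, \tag{23}$$

$$\sum_i\sqrt{a_i/s_i}\,|u_i|\lesssim\sqrt{\log(2j)}\,\|h\|_1. \tag{24}$$

The left-hand sides are seminorms in $h$. It thus suffices to treat the case in which $h$ is the $r$th coordinate vector.

*Signs of the response.* Define $\pi_{j+1}=0$ and

$$\pi_i=a_i+\frac{\theta_i^2\pi_{i+1}}{1+\pi_{i+1}/\gamma_i}.$$

For $l\ge i$, we have $\gamma_l\le6s_i$. The increasing map $\pi\mapsto3+\pi/(1+\pi/(6s_i))$ sends $[0,6\sqrt{s_i}]$ into itself, since $s_i\ge1$. Hence,

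$$0\le\pi_l\le\min\{6\sqrt{s_i},\,3j\}\qquad(l\ge i). \tag{25}$$

For $i\ge r$, backward induction in (22) gives

$$p_i=\pi_iu_i,\qquad u_{i+1}=\frac{\theta_iu_i}{1+\pi_{i+1}/\gamma_i}.$$

For $i<r$, we instead solve (22) forward from $u_1=0$:

$$p_{i+1}=\frac{p_i-a_iu_i}{\theta_i},\qquad u_{i+1}-h_{i+1}=\theta_iu_i-\frac{p_{i+1}}{\gamma_i}.$$

Thus $p_1,\dots,p_r$ are positive multiples of $p_1$, while $u_1,\dots,u_{r-1}$ and $u_r-1$ are nonpositive multiples of $p_1$. Write $p_r=B_1p_1$ and $u_r=1-B_2p_1$, with $B_1>0$ and $B_2\ge0$. The equation $p_r=\pi_ru_r$ then gives $u_r=B_1/(B_1+B_2\pi_r)\in(0,1]$ and $p_1\ge0$.

We conclude that all $p_i$ are nonnegative, that $u_i\le0$ for $i<r$, and that $0\le u_i\le1$ for $i\ge r$. For $i<r$, we also have $p_{i+1}\ge p_i+a_i|u_i|$, and so

$$\sum_{l\le i}a_l|u_l|\le p_{i+1}\le\pi_r\qquad(i<r). \tag{26}$$

Together with (25), these facts give $p_{i+1}\le\min\{6\sqrt{s_i},3j\}$ for every $i$.

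*Proof of (23).* For $i\ge r$, both terms of $\zeta_i$ in (22) are nonnegative, and $\sum_{i\ge r}\zeta_i=u_r-u_{j+1}\le1$. For $i<r$, (21), (25), and (26) give

$$\sum_{i<r}(1-\theta_i)|u_i|\le\sum_{i<r}\frac{2a_i|u_i|}{\sqrt{s_i}}\le12.$$

Since $\sum_{i<r}\zeta_i=1-u_r\le1$, it follows that $\sum_{i<r}p_{i+1}/\gamma_i\le13$. Altogether,

$$\sum_i\frac{p_{i+1}}{\gamma_i}\le14,\qquad\sum_i|\zeta_i|\le26,\qquad|u_i|\le27. \tag{27}$$

Finally, $\sqrt{s_i}|\zeta_i|\le|u_i|+p_{i+1}/\sqrt{s_i}\le33$. This proves (23).

*Proof of (24).* Define

$$E_i=\sum_{l\le i}a_lu_l^2\quad(i<r),\qquad E_i=\sum_{l\ge i}a_lu_l^2\quad(i\ge r).$$

For $i<r$, (26) and (27) give $E_i\le27p_{i+1}$. For $i\ge r$, (22) gives

$$p_iu_i-p_{i+1}u_{i+1}=a_iu_i^2+p_{i+1}^2/\gamma_i.$$

Hence, $E_i\le p_iu_i\le\min\{\pi_i,\ p_{i+1}+a_iu_i^2\}$ for $i\ge r$. In particular, $1+E_i^2\le37s_i$ for these $i$, and $E_i\le81j$ for all $i$. Therefore,

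$$\sum_i\frac{E_i}{s_i}\le81\sum_i\frac{p_{i+1}}{\gamma_i}+37\sum_{i\ge r}\frac{E_i-E_{i+1}}{1+E_i^2}\lesssim1,$$

where the last sum is bounded by $\int_0^\infty(1+t^2)^{-1}dt$.

On each side of $r$, the numbers $a_iu_i^2$ are the increments of the monotone sequence $E_i$. A second comparison with an integral gives

$$\sum_i\frac{a_iu_i^2}{E_i+1/j}\le2\log(1+81j^2).$$

Since $\sum_i(E_i+1/j)/s_i\lesssim1$, the Cauchy–Schwarz inequality proves (24).

*Derivatives of $\Psi_j$.* Let $X(t)=(\xi+th,z(\xi+th))$. Differentiating $\nabla_zF(X(t))=0$ shows that $\nabla^2F[X',Z]=0$ for every $Z$ with zero $\xi$-component, including $Z=X''$. It follows that

$$\nabla^2\Psi_j[h,h]=\nabla^2F[X',X']\le\nabla^2F[(h,0),(h,0)]\le3j\|h\|_1^2$$

and that

$$\nabla^3\Psi_j[h,h,h]=\nabla^3F[X',X',X']=\sum_i\nabla^3\Gamma(T_i,z_i)[(u_i,\zeta_i)]^3.$$

We bound one term of this sum and drop its index. For $T>0$, write $G=\|\psi\|$ with $\psi=(e^z,T^2)$. Differentiating along the line with direction $(u,\zeta)$ gives

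$$\psi'=(s\zeta,2Tu),\qquad\psi''=(s\zeta^2,2u^2),\qquad\psi'''=(s\zeta^3,0).$$

Three differentiations of $G^2=\|\psi\|^2$ yield

$$|G'''|\le\|\psi'''\|+\frac{\|\psi'\|}G\Big(6\|\psi''\|+\frac{3\|\psi'\|^2}G\Big).$$

Here $\|\psi'\|/G\le|\zeta|+2\sqrt{a/s}\,|u|$ and $\|\psi'\|^2/G\le s\zeta^2+4u^2$. Thus

$$\big|\nabla^3\Gamma[(u,\zeta)]^3\big|\lesssim\big(|\zeta|+\sqrt{a/s}\,|u|\big)\big(u^2+s\zeta^2\big).$$

For $T\le0$, the derivative equals $2s\zeta^3$, so the same bound holds. Summing over $i$ and applying (23) and (24) completes the proof. ■

### F. Proof of Lemma 6

Let $T_i$, $z_i$, $s_i$, and $y_i$ be the quantities of Appendix VI-E for $\Psi_j$ at $x$, and set $v_0=0$. Stationarity in $\tilde x$ gives

$$(1+\rho)\tilde x+\lambda+\sum_{i=1}^jy_i(v_i+2v_{i-1})=0.$$

Hence, $v_j^\top\tilde x=-y_j/(1+\rho)$ and $v_l^\top\tilde x=0$ for $l>j$. Assume that $j<q$, as otherwise there is nothing to prove. Then $\xi_{j+1}\le-y_j$, and $\xi_l=0$ for $l>j+1$.

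We claim that $T_j-y_j<1$. This is clear if $T_j<1$. Otherwise, (20) gives $s_j\le2$, so $y_j\ge2T_j^3/(2+T_j^2)$ and

$$T_j-y_j\le\frac{T_j(2-T_j^2)}{2+T_j^2}\le\frac{\sqrt2}3.$$

Extend the optimal slack vector by $z_l=0$ for $l>j$. Since $z_j\ge0$, we get $T_{j+1}\le T_j-1-y_j<0$. All later levels are negative as well. By continuity of the optimal slack vector, these strict inequalities persist near $x$. The additional links then contribute zero, so $f_l\le f_j$ near $x$ for every $l>j$. The reverse inequality holds everywhere, because $\Gamma\ge0$. ■

### G. Proof of Lemma 7

Parametrize the feasible line by $t=\sqrt q\,x_\circ$. On this line, $f_j$ equals

$$\varphi_j(t)=\frac{t^2}{2q}-2q\ell t+\Psi_j(t,0,\dots,0).$$

Let $0\le t\le2\ell$. Taking $z=0$ and using (12) gives $\Psi_j\le jt^2$. At the optimal slack vector, we have $T_i\le t$, so $y_i\le4q\ell$. By (20), $z_i\le\log(2+4q\ell)$. Hence, $T_i\ge t-\ell'$, where $\ell'=q(1+\log(2+4q\ell))$. By (12),

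$$\Psi_j(t,0,\dots,0)\ge j(t^2-4\ell\ell'-2).$$

Choose $c_0$ so that $\ell'\le\ell/512$ and $\ell\ge16$ for all $q\ge14$. Since also $t^2/(2q)\le q\ell^2/64$, we obtain

$$\big|\varphi_j(t)-(jt^2-2q\ell t)\big|\le q\ell^2/64\qquad(0\le t\le2\ell). \tag{28}$$

Evaluating (28) at $\ell$, $3\ell/2$, and $2\ell$ gives

$$\varphi_q(3\ell/2)\ge\varphi_q(\ell)+\frac{q\ell^2}{16},\qquad\varphi_{q/2}(3\ell/2)\ge\varphi_{q/2}(2\ell)+\frac{q\ell^2}{16}.$$

By convexity, every $t\ge3\ell/2$ has error at least $q\ell^2/16$ for $f_q$. Likewise, every $t\le3\ell/2$ has at least this error for $f_{q/2}$.

Next, $\varphi_j'(t)=t/q-2q\ell+y_1$, and $y_1=0$ at $t=0$. Thus the minimizer of each $\varphi_j$ is positive, and that of $\varphi_q$ lies in $[0,3\ell/2]$. By (28),

$$p_q^\star\ge-\tfrac{65}{64}q\ell^2,\qquad p_{q/2}^\star\le-\tfrac{127}{64}q\ell^2,$$

which separates the optimal values.

Finally, at the minimizer of $\varphi_j$ we have $0\le y_i\le y_1\le2q\ell$. The optimal multiplier is $-\sum_{i\le j}y_i(v_i+2v_{i-1})$. Its norm is at most $3\|y\|\le6q^{3/2}\ell$. ■

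### H. Proof of Corollary 1

Normalize the problem. The upper bound follows from (10).

For a small absolute constant $c>0$, the choice $k=\lfloor c\kappa^{1/4}/\log^{3/8}\kappa\rfloor$ satisfies (16). The gap in (17) is then at least $c_2\kappa^{3/2}$, which exceeds $1$ for large $\kappa$. This gives the first term of the lower bound.

For the second term, we adapt the classical one-dimensional argument of [17]. Fix a smooth function $\chi$ with $\chi(t)=t$ for $|t|\le1/2$ and $\chi(t)=0$ for $|t|\ge1$. Choose $\delta\in(0,1/2]$ with $\delta|\chi''|\le1$ and $\delta|\chi'''|\le1$. Set $r_1=1$ and $r_{j+1}=\delta r_j^2/4$.

Consider objectives $\frac12x_\circ^2+\phi(t)$ on $\mathbb R^2$, with the constraint $t=0$ and $\lambda_{\rm in}=0$. Start from $\phi_0(t)=t^2$, and treat the output of a $k$-call method as its $(k+1)$st call. Answer the call at $\lambda_j$ according to

$$\phi_j(t)=\phi_{j-1}(t)\pm\delta r_j^3\chi(t/r_j),$$

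with the sign chosen so that $|\lambda_j+\phi_j'(0)|\ge\delta r_j^2$.

The second and third derivatives of the added terms are supported on the disjoint sets $r_j/2\le|t|\le r_j$. Thus $1\le\phi_j''\le3$ and $|\phi_j'''|\le1$. Moreover, $|\phi_j'(0)|\le2\delta\le\kappa$, so the final problem belongs to the class.

The minimizer $t_j$ returned at the $j$th call satisfies $|t_j|\ge\delta r_j^2/3>r_{j+1}$. All later modifications vanish near $t_j$, so the answers remain correct. By (2), the final gap is at least

$$\tfrac12r_{k+2}^2\ge(\delta/4)^{2^{k+2}}.$$

Hence, $\mathcal N(\epsilon)\ge\log_2\log(1/\epsilon)-\mathcal O(1)$. Averaging the two lower bounds, and taking $\kappa$ large enough to absorb the constant, proves the claim. ■

## References

[1] M. Fazlyab, A. Koppel, A. Ribeiro, and V. M. Preciado, "A variational approach to accelerated dual methods for constrained convex optimization," manuscript. Preliminary version in *Proceedings of the American Control Conference*, 2017.

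[2] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Mathematics Doklady*, vol. 27, no. 2, pp. 372–376, 1983.

[3] Y. Nesterov, "Accelerating the cubic regularization of Newton's method on convex problems," *Mathematical Programming*, vol. 112, no. 1, pp. 159–181, 2008.

[4] A. Wibisono, A. C. Wilson, and M. I. Jordan, "A variational perspective on accelerated methods in optimization," *Proceedings of the National Academy of Sciences*, vol. 113, no. 47, pp. E7351–E7358, 2016.

[5] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM Journal on Optimization*, vol. 23, no. 2, pp. 1092–1125, 2013.

[6] D. Kovalev and A. Gasnikov, "The first optimal acceleration of high-order methods in smooth convex optimization," in *Advances in Neural Information Processing Systems*, 2022.

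[7] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, "Optimal and adaptive Monteiro–Svaiter acceleration," in *Advances in Neural Information Processing Systems*, 2022.

[8] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Mathematical Programming*, vol. 178, pp. 327–360, 2019.

[9] P. Dvurechensky, P. Ostroukhov, A. Gasnikov, C. A. Uribe, and A. Ivanova, "Near-optimal tensor methods for minimizing the gradient norm of convex functions and accelerated primal-dual tensor methods," *arXiv:1912.03381*.

[10] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," in *Advances in Neural Information Processing Systems*, 2020.

[11] N. Doikov, "Minimizing quasi-self-concordant functions by gradient regularization of Newton method," *arXiv:2308.14742*, 2023.

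[12] P. Dvurechensky and Y. Nesterov, "Improved global performance guarantees of second-order methods in convex minimization," *arXiv:2408.11022*, 2024.

[13] J.-K. Wang and J. Abernethy, "Acceleration through optimistic no-regret dynamics," in *Advances in Neural Information Processing Systems*, 2018.

[14] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in *International Conference on Machine Learning*, 2019.

[15] N. Doikov, E. M. Chayti, and M. Jaggi, "Second-order optimization with lazy Hessians," *arXiv:2212.00781*, 2022.

[16] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, vol. 146, pp. 37–75, 2014.

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, 2016.
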